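# Dissent: A Scale-Invariant 1-bit Adaptive Optimizer without Moving Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Birder and related adaptive optimizers divide each coordinate of the update by a moving average. This makes them invariant to the gradient scale, but biases them under skewed noise. We propose **Dissent**, a scale-invariant 1-bit optimizer whose only parameter is the learning rate. Each worker keeps one number per coordinate, changes it only when the new gradient has the opposite sign, and transmits its sign. On any nonzero integrable i.i.d. stream, the long-run mean of these signs is exactly $\mathbb E g/\mathbb E|g|$.

We study smooth nonconvex objectives for which all workers sample from one distribution and each $\mathbb E|g_j|$ is Lipschitz in the model. Dissent converges under uniformly integrable noise, without symmetry, finite variance or bounded gradients. If $\mathbb E g_j^2/(\mathbb E|g_j|)^2$ is bounded, its average $\ell_1$ gradient norm is $O(T^{-1/2}+\sigma^{1/2}T^{-1/4})$, with a learning rate independent of the noise level $\sigma$. If the analogous third-moment ratio and $\sigma$ are bounded, and $\mathbb E|g_j|$ is bounded away from zero, then $n=O(T^{1/3})$ workers attain $O((nT)^{-1/4})$.

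We also prove that an optimizer which averages bounded local updates cannot converge on all these problems if it recovers from an outlier of size $M$ in $o(M)$ steps. Dissent recovers in $M+2$ steps. Birder without its running maximum fails on one fixed problem for every fixed averaging factor.

## 1 Introduction

Sending one bit per coordinate is among the oldest ways to reduce the communication cost of distributed training [11, 1]. Peng et al. [9] sought an optimizer that is both 1-bit and adaptive, works element by element, transmits no norms and needs no warm-up. Their method, Birder, quantizes $m_t/b_t\in[-1,1]$, where $m_t$ and $b_t$ are moving averages of $g_t$ and $|g_t|$ with a common factor $\beta$.

Their convergence theorem replaces $b_t$ by a running maximum, a step they usually omit in practice. It also assumes bounded stochastic gradients, and its bound does not improve with the number of workers. Without the maximum, the correlation between $m_t$ and $b_t$ can give the mean update the wrong sign. Adding workers does not remove this bias.

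The same difficulty is well known for Adam [10] and SignSGD [7]. The remedies we know each give up part of the design above.

- (i) A running maximum [10, 17] never forgets an outlier.
- (ii) Growing batches [1], or averaging factors that approach one [12, 18], tie the memory to the horizon or the problem.
- (iii) Error feedback [11, 7] transmits a scale, and stochastic signs [6] require one in advance.
- (iv) AdaShift and ADOPT [19, 14] divide by an estimate that excludes the current sample. The ratio is then no longer uniformly bounded, and the guarantee for ADOPT depends on a constant placed in the denominator.

We show that these concessions can be avoided when the mean gradient magnitude varies regularly with the model. Our rule, **Dissent**, is

$$u_t=\operatorname{Sign}(e_t),\qquad e_{t+1}=e_t+g_t-|g_t|\,u_t .$$

It contains no average and no division, yet its bits have the mean that Birder's ratio approximates. As in [9], all workers sample from the same distribution. Our **contributions** are as follows.

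- We introduce Dissent and prove that **its long-run mean update on an i.i.d. stream is exactly $\mathbb Eg/\mathbb E|g|$**, provided $0<\mathbb E|g|<\infty$ (Section 2).
- For smooth objectives with Lipschitz $\mathbb E|g_j|$, we prove **convergence under any uniformly integrable noise**. A second-moment ratio bound gives a noise-adaptive rate of the form known for full-precision AdaGrad, even if the worker state has no mantissa (Section 3).
- With a third-moment ratio bound and a positive lower bound on $\mathbb E|g_j|$, we prove **linear speedup with one bit per coordinate in each direction** (Section 3).
- Among optimizers that average bounded local updates, we show that **the shortest outlier recovery time compatible with convergence is $\Theta(M)$**. Exponential averages, which recover in $O(\log M)$ steps, forget too quickly (Section 4).

## 2 One-Bit Adaptive Optimizer Dissent

We minimize $f:\mathbb R^d\to\mathbb R$ with $n$ workers that draw stochastic gradients at a shared model. All operations on vectors are element-wise, and $\operatorname{Sign}(0)=1$.

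Birder's numerator can be written as

$$m_t=m_{t-1}+(1-\beta)\Big(g_t-b_{t-1}\cdot\frac{m_{t-1}}{b_{t-1}}\Big). \tag{1}$$

In equilibrium, $\mathbb Eg$ therefore equals the mean of the stored scale times the update. These two factors come from the same samples, so the mean does not factor.

Dissent weights the update by the magnitude of a gradient drawn *after* the update has been chosen:

$$e_{t+1}=e_t+g_t-|g_t|u_t=\begin{cases}e_t,& g_tu_t\ge0,\\ e_t+2g_t,& g_tu_t<0.\end{cases} \tag{2}$$

Now the mean does factor, and equilibrium requires $\mathbb Eg=\mathbb E|g|\cdot\mathbb Eu$.

**Proposition 1.** *Let $g_1,g_2,\dots$ be i.i.d. scalars with $0<\mathbb E|g_1|<\infty$. Run Eq. (2) with $e_1=0$ and $u_t=\operatorname{Sign}(e_t)$. Then, almost surely,*

$$\frac1T\sum_{t=1}^Tu_t\longrightarrow\frac{\mathbb Eg_1}{\mathbb E|g_1|}.$$

Algorithm 1 gives the distributed method. The server uses ordinary error feedback, which needs no scale because its input lies in $[-1,1]^d$.

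> **Algorithm 1. Dissent**
>
> **Input:** model $x_1$ and learning rate $\alpha>0$. Set $e_1^{(i)}=0$ and $\bar e_1=0$.
>
> **For** $t=1,\dots,T$:
> 1. (Worker $i$) Send $u_t^{(i)}=\operatorname{Sign}(e_t^{(i)})$.
> 2. (Worker $i$) Draw a stochastic gradient $g_t^{(i)}$ at $x_t$.
> 3. (Worker $i$) Set $e_{t+1}^{(i)}=e_t^{(i)}+g_t^{(i)}-|g_t^{(i)}|u_t^{(i)}$.
> 4. (Server) Set $v_t=\frac1n\sum_iu_t^{(i)}$ and broadcast $\bar u_t=\operatorname{Sign}(v_t+\bar e_t)$.
> 5. (Server) Set $\bar e_{t+1}=\bar e_t+v_t-\bar u_t$.
> 6. (All workers) Set $x_{t+1}=x_t-\alpha\bar u_t$.

In the **rounded variant**, Step 3 is followed by independent unbiased rounding to the neighbouring points of $\{0\}\cup\{\pm2^k:k\in\mathbb Z\}$, as in natural compression [4]. The worker state is then only a sign and an exponent.

Algorithm 1 has three useful properties.

- **It is scale-invariant.** Multiplying one coordinate of one worker's gradient stream by a positive constant changes no transmitted bit.
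- **It has Birder's message pattern**, so the 1-bit aggregation scheme of [9] applies to it.
- **Communication can overlap with computation**, because $u_t^{(i)}$ is known before $g_t^{(i)}$.

**Remark.** Eq. (2) is the one-dimensional perceptron update. Bounded states that force time averages to match also underlie herding [3]. For i.i.d. input, $e_t$ is an oscillating random walk in the sense of Kemperman [8]; see [15] for the stationary laws of such walks. The Zig-Zag sampler [2] also reverses direction in response to opposing gradients, but uses random thresholds in fixed units. Separating an update from the samples that normalize it is the idea behind [19, 14]. To our knowledge, the use of Eq. (2) as an optimizer and the guarantees below are new.

## 3 Theoretical Analysis

Let $g(x)$ denote a stochastic gradient at $x$, and write

$$\mu_j(x)=\partial_jf(x),\qquad s_j(x)=\mathbb E|g_j(x)|.$$

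**Assumption 1.** [Bounded infimum] *The function $f$ is differentiable and $f^*=\inf f>-\infty$.*

**Assumption 2.** [Unbiased and independent gradients] *Given the past, $g_t^{(1)},\dots,g_t^{(n)}$ are independent copies of $g(x_t)$. For every $x$, $g(x)$ is integrable with mean $\nabla f(x)$.*

**Assumption 3.** [Lipschitz mean and magnitude] *There are $L_j>0$ such that, for all $x,y,j$,*

$$|\mu_j(x)-\mu_j(y)|\le L_j\|x-y\|_\infty,\qquad |s_j(x)-s_j(y)|\le L_j\|x-y\|_\infty .$$

The first inequality is the coordinate-wise smoothness of [16]. It implies the second for additive noise $g(x)=\nabla f(x)+\xi$ of any fixed law. Both also hold if the sample gradients satisfy $\mathbb E|g_j(x;\xi)-g_j(y;\xi)|\le L_j\|x-y\|_\infty$.

Put $\Delta=f(x_1)-f^*$, which we take to be positive, and $\|L\|_1=\sum_jL_j$. Define

$$A_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1,\qquad G_T=\frac1T\sum_{t=1}^T\sum_j\mathbb E\frac{\mu_j(x_t)^2}{s_j(x_t)},\qquad \sigma_T=\frac1T\sum_{t=1}^T\mathbb E\|g_t^{(1)}-\nabla f(x_t)\|_1,$$

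with $0/0=0$. Since $s_j\le|\mu_j|+\mathbb E|g_j-\mu_j|$, Cauchy–Schwarz gives $A_T^2\le G_T(A_T+\sigma_T)$. Hence

$$A_T\le G_T+\sqrt{\sigma_TG_T}. \tag{3}$$

**Theorem 1.** *Under Assumptions 1–3, for all $n$, $T$ and $\alpha$, both Algorithm 1 and its rounded variant satisfy*

$$G_T\le\frac{2\Delta}{\alpha T}+5\alpha\|L\|_1+\frac{16}T\sum_{t=1}^T\sum_j\mathbb E\min\left\{\frac{8\alpha L_j\,(g_{t,j}^{(1)})^2}{s_j(x_t)^2},\ |g_{t,j}^{(1)}|\right\}. \tag{4}$$

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) Suppose that the family $\{g_j(x)-\mu_j(x)\}_{x,j}$ is uniformly integrable. Then $A_T\to0$ for every choice $\alpha=\alpha(T)$ with $\alpha\to0$ and $\alpha T\to\infty$.*

*(b) Suppose that $\mathbb Eg_j(x)^2\le\kappa s_j(x)^2$ for all $x,j$, where $\kappa\ge1$. With $\alpha=\frac18\sqrt{\Delta/(\kappa\|L\|_1T)}$,*

$$A_T\le33\sqrt{\frac{\kappa\Delta\|L\|_1}{T}}+6\left(\frac{\kappa\Delta\|L\|_1\sigma_T^2}{T}\right)^{1/4}. \tag{5}$$

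The constant $\kappa$ measures the shape of the noise, not its size. It is $1$ without noise, and $1+\pi/2$ suffices for Gaussian noise of any variance. One learning rate therefore gives both the noiseless rate $T^{-1/2}$ and the stochastic rate $T^{-1/4}$.

The bound for full-precision AdaGrad in [5, Eq. (8)] has the same two terms, with a logarithm in place of $\kappa$, and one further noise term. Its assumptions differ: in particular, it does not need $s_j$ to be Lipschitz. Eq. (5) uses one bit per coordinate and involves only the mean absolute noise along the trajectory. It also needs no mantissa bits, whereas the guarantee for quantized Adam in [13], which allows biased rounding, uses $\Omega(\log T)$ of them.

To gain from more workers, we add one assumption.

**Assumption 4.** [Third moments and nonvanishing magnitude] *There are $\kappa\ge1$ and $\rho_j>0$ such that $\mathbb E|g_j(x)|^3\le\kappa^2s_j(x)^3$ and $s_j(x)\ge\rho_j$ for all $x,j$.*

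This holds for any additive noise with finite third moments that is nondegenerate in each coordinate, because then $s_j\ge\max\{|\mu_j|,\frac12\mathbb E|\xi_j|\}$.

**Theorem 2.** *Under Assumptions 1–4, let $\nu=\alpha\max_jL_j/\rho_j$ and suppose that $\nu\le1/(1024\kappa)$. Then Algorithm 1, without rounding, satisfies*

$$G_T\le\frac{3\Delta}{\alpha T}+\frac{6\kappa\alpha\|L\|_1}{n}+2^{19}\kappa^2\nu^2\sigma_T. \tag{6}$$

Take $\alpha=\sqrt{n\Delta/(\kappa\|L\|_1T)}$, which is admissible once $T/n$ exceeds a problem-dependent constant. For a fixed problem with bounded $\sigma_T$, Eqs. (3) and (6) give

$$A_T\le3\left(\frac{\kappa\Delta\|L\|_1\sigma_T^2}{nT}\right)^{1/4}+O\!\left(\sqrt{\frac nT}\right).$$

This is linear speedup for $n=O(T^{1/3})$. The lower bounds $\rho_j$ do not enter the first term.

## 4 Memory Required for Convergence

We now show why a moving average cannot replace Eq. (2). It suffices to take $d=1$.

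In an **averaging protocol**, every worker applies the same deterministic maps $V_t:\mathbb R^t\to[-1,1]$ to its own gradient history. Let $v_t$ be the mean of the results. The model moves by $x_{t+1}=x_t-\alpha\bar u_t$, where

$$|\bar u_t|\le1,\qquad\Big|\sum_{t=1}^T(\bar u_t-v_t)\Big|\le K\quad\text{for all }T .$$

Uncompressed averaging has $K=0$, and Dissent has $K=1$. By *plain Birder* we mean [9, Algorithm 1] with a constant learning rate, no running maximum, no constant added to $b_t$, and quantization probabilities clipped to $[0,1]$. It has $V_t=m_t/b_t$ and $K=4$.

Fix an integer $M\ge2$ and $c\in(0,1]$. A protocol **recovers from $M$ in $\tau$ steps with margin $c$** if $V_t\le-c$ whenever $t\ge\tau$, all inputs lie in $\{-1,M\}$, and the last $\tau$ inputs equal $-1$.

Let $\mathcal P_M$ be the convex problem with $x_1=1$ and

$$f'(x)=\max\{-1,\min\{x,1\}\},\qquad g(x)=\begin{cases}M&\text{with probability }\dfrac{1+f'(x)}{M+1},\\ -1&\text{otherwise.}\end{cases}$$

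It satisfies Assumptions 1–4 with $L=\rho=1$ and $\kappa=M$. The use of rare large gradients follows Reddi et al. [10].

**Theorem 3.** *For every $n$, $T$ and $\alpha>0$, the following hold.*

*(a) If an averaging protocol recovers from $M$ in $\tau\le cM/8$ steps with margin $c$, then on $\mathcal P_M$,*

$$A_T\ge\frac c2-\frac{2\tau+K+1}{T}.$$

*(b) For every $M$, Dissent recovers from $M$ in $M+2$ steps with margin $1$.*

*(c) On the single problem $\mathcal P_2$, plain Birder with any $\beta\in[0,1)$ satisfies*

$$A_T\ge\frac{(1-\beta)^2}{8}-\frac{3}{(1-\beta)T}.$$

Plain Birder recovers with margin $1/2$ as soon as $\beta^\tau\le1/(3M+1)$. Indeed, its averaged positive part is then at most a third of its averaged negative part. Part (a) therefore applies for all large $M$. The same reasoning applies to the sign of a momentum with a fixed factor. A running maximum escapes part (a) because its margin tends to zero as $M$ grows. Dissent keeps the full margin, converges by Corollary 1, and recovers in the least possible time up to a constant factor.

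## 5 Conclusion

Under Assumptions 1–3 and uniformly integrable noise, an optimizer can be 1-bit, element-wise, scale-invariant and convergent with no parameter besides the learning rate. Dissent achieves this by weighting each update with the magnitude of the next gradient. Under the stated moment conditions it adapts to the noise level and gains linearly from more workers. Its memory of an outlier is proportional to the outlier's size, and no averaging protocol with a fixed margin can converge on all these problems with memory of smaller order.

## References

[1] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. In *ICML*, 2018.

[2] J. Bierkens, P. Fearnhead, and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*, 2019.

[3] A. Gelfand, Y. Chen, L. van der Maaten, and M. Welling. On herding and the perceptron cycling theorem. In *NeurIPS*, 2010.

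[4] S. Horváth et al. Natural compression for distributed deep learning. In *Mathematical and Scientific Machine Learning*, 2022.

[5] R. Jiang, D. Maladkar, and A. Mokhtari. Convergence analysis of adaptive gradient methods under refined smoothness and noise assumptions. *arXiv:2406.04592*, 2024.

[6] R. Jin, Y. Huang, X. He, H. Dai, and T. Wu. Stochastic-sign SGD for federated learning with theoretical guarantees. *arXiv:2002.10940*, 2020.

[7] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

[8] J. H. B. Kemperman. The oscillating random walk. *Stochastic Processes and their Applications*, 1974.

[9] H. Peng, S. Qin, Y. Yu, J. Wang, H. Wang, and G. Li. Birder: Communication-efficient 1-bit adaptive optimizer for practical distributed DNN training. In *NeurIPS*, 2023.

[10] S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

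[11] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*, 2014.

[12] T. Sun, Q. Wang, D. Li, and B. Wang. Momentum ensures convergence of SIGNSGD under weaker assumptions. In *ICML*, 2023.

[13] X. Tang, J. Li, and D. Zou. A convergence analysis of adaptive optimizers under floating-point quantization. *arXiv:2510.21314*, 2025.

[14] S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. In *NeurIPS*, 2024.

[15] V. Vysotsky. Stationary switching random walks. arXiv preprint, 2024.

[16] S. Xie, M. A. Mohamadi, and Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. In *ICLR*, 2025.

[17] D. Yu, R. Pan, Y. Liu, D. Zou, and T. Zhang. StoSignSGD: Unbiased structural stochasticity fixes SignSGD for training large language models. *arXiv:2604.15416*, 2026.

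[18] Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. In *NeurIPS*, 2022.

[19] Z. Zhou et al. AdaShift: Decorrelation and convergence of adaptive learning rate methods. In *ICLR*, 2019.

# Appendix

## A Theoretical Analysis for Algorithm 1

By induction, $\|\bar e_t\|_\infty\le1$. As is usual for error feedback [7], we introduce the virtual iterate

$$\tilde x_t=x_t-\alpha\bar e_t,\qquad\text{which satisfies}\qquad\tilde x_{t+1}=\tilde x_t-\alpha v_t. \tag{7}$$

Let $\mathbb E_t$ denote expectation given everything before the gradients of step $t$ are drawn. Set $x_0=x_1$. For a fixed horizon the iterates lie in a finite set, so all expectations below are finite.

When a worker $i$ and a coordinate $j$ are fixed, we omit them and write

$$\delta=\alpha L_j,\qquad\mu_t=\mu_j(x_t),\qquad s_t=s_j(x_t),\qquad\phi_t=\mu_t/s_t,\qquad a_t=1-u_t\phi_t,\qquad D_t=g_t-|g_t|u_t .$$

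Quantities without a time index are taken at time $t$. We have $|\phi|\le1$ and $1-|\phi|\le a\le2$. Both $\mu_t$ and $s_t$ change by at most $\delta$ per step. Since $u$ is fixed before $g$ is drawn,

$$uD=-|D|,\qquad|D|\le2|g|,\qquad\mathbb E_tD=\mu-su,\qquad\mathbb E_t|D|=sa. \tag{8}$$

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let $\|w\|_L^2=\sum_jL_jw_j^2$. Under Assumptions 1 and 3, for all $x,y$,*

$$\sum_j\frac{(\mu_j(x)-\mu_j(y))^2}{L_j}\le\|x-y\|_L^2,$$

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_L^2,\qquad\sum_j\frac{\mu_j(x)^2}{2L_j}\le f(x)-f^*.$$

**Proof.** Mollification preserves the Lipschitz bounds on $\mu_j$, so it suffices to prove the first inequality for smooth $f$. The Hessian is symmetric, and its $j$-th row has $\ell_1$ norm at most $L_j$. Cauchy–Schwarz then gives $|w^\top\nabla^2f\,w'|\le\|w\|_L\|w'\|_L$. Integrating along a segment proves the first inequality, and integrating again proves the second. Minimizing the right side of the second over $y$ proves the third. ∎

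The next lemma is the main step. A single bit need not be a descent direction, so we use a potential that records the progress still owed by the state.

**Lemma 2.** *For $|\mu|\le s$, define*

$$H(e;\mu,s)=\max_{|\theta|\le1}\left\{\theta e-\frac{(\mu+\theta s)^2}{16\delta}\right\},\qquad H_t=H(e_t;\mu_{t-1},s_{t-1}).$$

*Under Assumptions 2 and 3, with or without rounding, $H_1=0$, $H_{t+1}\ge-\mu_t^2/(16\delta)$, and*

$$\mathbb E_tH_{t+1}-H_t-\mu u\le-\frac{\mu\phi}2+\frac\delta4+8\,\mathbb E_t\min\left\{\frac{8\delta g^2}{s^2},|g|\right\}. \tag{9}$$

**Proof.** At $e=0$ the maximum is $0$, attained at $\theta=-\mu/s$. The choice $\theta=0$ gives the lower bound.

Write $h(z)=H(z;\mu_t,s_t)$. Let $\theta(z)$ be a maximizer and $y(z)=\mu+\theta(z)s$. Abbreviate $\theta=\theta(e)$ and $y=y(e)$.

*Movement of the model.* Using $\theta$ as a candidate in the definition of $H_t$ gives

$$h(e)-H_t\le\frac{(|y|+2\delta)^2-y^2}{16\delta}=\frac{|y|}4+\frac\delta4. \tag{10}$$

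If $s=0$, then $\mu=y=0$ and $e_{t+1}=e$ almost surely, so Eq. (9) follows. Assume now that $s>0$.

*Movement of the state.* The value $y(z)$ is the projection of $8\delta z/s$ onto $[\mu-s,\mu+s]$, an interval containing $0$. Consequently,

$$uy=|y|\le2s,\qquad|y(\lambda e)|\ge\lambda|y|\quad(0\le\lambda\le1).$$

The derivative $h'(z)=\theta(z)$ lies in $[-1,1]$ and is $(8\delta/s^2)$-Lipschitz. The remainder $B(z)=h(z)-h(e)-\theta\cdot(z-e)$ therefore satisfies

$$B(z)\le\min\{4\delta(z-e)^2/s^2,\ 2|z-e|\}.$$

In particular, $B(e_{t+1})\le8\min\{8\delta g^2/s^2,|g|\}$ whenever $|e_{t+1}-e|\le2|D|$. Without rounding, this condition always holds.

With rounding, it holds when $|D|\ge|e|/2$. If $|e|/2\le|D|\le|e|$, then $e_{t+1}$ lies between $0$ and $e$. If $|D|>|e|$, then $|e_{t+1}|\le2(|D|-|e|)$.

In the remaining case, $|D|<|e|/2$. The rounded state equals $e/2$ with probability $2|D|/|e|$ and equals $e$ otherwise. Moreover,

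$$B(e/2)=\frac{|e|}s\int_{1/2}^1\big(|y|-|y(\lambda e)|\big)\,d\lambda\le\frac{|e||y|}{8s}.$$

By Eq. (8), this case contributes at most $\mathbb E_t|D|\,|y|/(4s)=a|y|/4$. Thus both variants satisfy

$$\mathbb E_tB(e_{t+1})\le\frac{a|y|}4+8\,\mathbb E_t\min\{8\delta g^2/s^2,|g|\}. \tag{11}$$

*Cancellation.* Rounding is unbiased, so the linear term has mean $\theta\cdot(\mu-su)$. Since $\theta=(y-\mu)/s$,

$$\theta\cdot(\mu-su)-\mu u=\theta\mu-|y|=-\mu\phi-a|y|. \tag{12}$$

When Eqs. (10)–(12) are added, $|y|$ has coefficient $(1-3a)/4$. Now $1-3a\le3|\phi|-2\le\phi^2$ and $|y|\le2s$. Hence this term is at most $s\phi^2/2=\mu\phi/2$, which proves Eq. (9). ∎

For Theorem 2, put

$$R=\frac1{32\nu},\qquad\gamma=\frac{\kappa^2}{R^2}=1024\kappa^2\nu^2\le\frac1{1024}.$$

Let $[p]$ denote the projection of $p$ onto $[-R,R]$, and let $\psi(p)=R^{-2}\int_0^{|p|}[z]^2dz$. This function is even, nonnegative and convex. Define

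$$r_t=\left[\frac{e_t}{s_{t-1}}\right],\qquad\Psi_t=s_{t-1}\,\psi\!\left(\frac{e_t}{s_{t-1}}\right),\qquad\ell_t=\frac{[e_t/s_t]^2}{R^2}\in[0,1],\qquad w_t=u_t+r_{t+1}-r_t.$$

**Lemma 3.** *Under the conditions of Theorem 2, the following hold.*

*(a) We have $r^2\le2R^2\ell$ and $\operatorname{Var}_t(w)\le4\kappa$. Moreover, $\mathbb E_tw=\phi+\eta+\eta'$, where $\eta^2\le\ell/1024$ and $|\eta'|\le a\ell+8\gamma$.*

*(b) We have $\mathbb E_t\Psi_{t+1}-\Psi_t\le s\,(-a\ell/2+\ell/48+7\gamma)$.*

**Proof.** Put $p=e/s$ and $Y=|D|/s$. Eq. (8), Assumption 4 and Cauchy–Schwarz give

$$\mathbb E_tY=a,\qquad\mathbb E_tY^3\le8\kappa^2,\qquad\mathbb E_tY^2\le\sqrt{8a\kappa^2}\le4\kappa. \tag{13}$$

Also, $\delta\le\nu s_j(x)$ for every $x$, so $|s_t/s_{t-1}-1|\le\nu$.

(a) For $\lambda>0$ we have $|[\lambda p]-[p]|\le|\lambda-1|\,|[p]|$. Thus $\eta=[p]-r$ satisfies $|\eta|\le\nu|[p]|=\sqrt\ell/32$. This also gives $r^2\le(1+\nu)^2[p]^2\le2R^2\ell$.

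Let $J=[p+D/s]-[p]$. Then $w=u+J+\eta$ and $|J|\le Y$, which proves the variance bound. By Eq. (8), $\mathbb E_tw=\phi+\eta+\eta'$ with $\eta'=\mathbb E_t(J-D/s)$.

If $|p|>R$, then $|J-D/s|\le Y=\ell Y$, because $z\mapsto z-[z]$ is 1-Lipschitz. If $|p|\le R$, then $|J-D/s|\le(Y-R)_+\le Y^3/R^2$, because $pD\le0$. Eq. (13) now bounds $\eta'$.

(b) The map $\lambda\mapsto\lambda\psi(e/\lambda)$ is convex for $\lambda>0$. Its derivative at $s$ is $\psi(p)-p\psi'(p)=-\frac23|[p]|^3/R^2$. Hence

$$s\psi(p)-\Psi_t\le\tfrac23R\ell\delta\le s\ell/48. \tag{14}$$

Next, $\Psi_{t+1}=s\psi(|p|-Y)$. For $z\ge0$, considering $z\le|p|$ and $z>|p|$ separately gives

$$\psi'(|p|)-\psi'(|p|-z)\le\frac{2|[p]|z+z^2}{R^2}.$$

Since $\psi'(|p|)=\ell$, integration yields

$$\psi(|p|-Y)-\psi(p)\le-\ell Y+\frac{|[p]|Y^2+Y^3/3}{R^2}.$$

By Eq. (13), $|[p]|\,\mathbb E_tY^2\le a[p]^2/2+4\kappa^2$. The right side therefore has conditional mean at most $-a\ell/2+7\gamma$. Multiplying by $s$ and adding Eq. (14) proves (b). ∎

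### A.2 Proof of Proposition 1

Let $s=\mathbb E|g_1|$. Summing Eq. (2) gives

$$s\sum_{t=1}^Tu_t=\sum_{t=1}^Tg_t-e_{T+1}-\sum_{t=1}^T(|g_t|-s)u_t .$$

Because $e_tD_t\le0$, we have $|e_{T+1}|\le2\max_{t\le T}|g_t|$. By integrability, this is $o(T)$ almost surely.

In the last sum, split $|g_t|$ into $\min\{|g_t|,k\}$ and $(|g_t|-k)_+$, and center each part. The first part gives a martingale with bounded increments, which is $o(T)$ almost surely. The second part, divided by $T$, has absolute value with upper limit at most $2\mathbb E(|g_1|-k)_+$. Let $k\to\infty$ through the integers, and apply the strong law to $\sum_tg_t$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Eq. (7), Lemma 1 and $\|\tilde x_t-x_t\|_\infty\le\alpha$ give

$$f(\tilde x_{t+1})\le f(\tilde x_t)-\alpha\langle\nabla f(x_t),v_t\rangle+\tfrac32\alpha^2\|L\|_1 .$$

Let $\Phi_t=f(\tilde x_t)+\frac\alpha n\sum_{i,j}H_{t,j}^{(i)}$, so that $\Phi_1=f(x_1)$. By Lemma 2,

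$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\frac\alpha2\sum_j\frac{\mu_j^2}{s_j}+\frac74\alpha^2\|L\|_1+8\alpha\sum_j\mathbb E_t\min\left\{\frac{8\alpha L_jg_j^2}{s_j^2},|g_j|\right\}. \tag{15}$$

Since $\|\tilde x_{T+1}-x_T\|_\infty\le2\alpha$, we have $\mu_j(x_T)^2\le2\mu_j(\tilde x_{T+1})^2+8\alpha^2L_j^2$. Lemmas 1 and 2 then imply

$$\Phi_{T+1}\ge f(\tilde x_{T+1})-\sum_j\frac{\mu_j(x_T)^2}{16L_j}\ge f^*-\tfrac12\alpha^2\|L\|_1 .$$

Taking expectations in Eq. (15), summing over $t$ and dividing by $\alpha T/2$ proves Theorem 1.

For Corollary 1(a), put $\xi=g-\mu$ and fix $k>0$. If $|\xi|\le|\mu|$, then $g^2\le4s^2$. Otherwise $|g|\le2|\xi|$. Splitting the second case according to whether $|\xi|\le k$ gives

$$\mathbb E_t\min\left\{\frac{8\delta g^2}{s^2},|g|\right\}\le32\delta+\min\left\{\frac{32\delta k^2}{s^2},s\right\}+2\mathbb E_t\big[|\xi|\mathbf 1_{|\xi|>k}\big].$$

The middle term is at most $(32\delta k^2)^{1/3}$. Letting $\alpha\to0$ and then $k\to\infty$ shows that $G_T\to0$. Uniform integrability also bounds $\sigma_T$, so Eq. (3) gives $A_T\to0$.

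For (b), Eq. (4) gives

$$G_T\le\frac{2\Delta}{\alpha T}+133\kappa\alpha\|L\|_1\le33\sqrt{\frac{\kappa\Delta\|L\|_1}{T}}.$$

Eq. (3) completes the proof. ∎

### A.4 Proof of Theorem 2

Write $\operatorname{av}$ for the average over workers, and define

$$z_t=\tilde x_t-\alpha\operatorname{av}(r_t).$$

Then $z_1=x_1$ and $z_{t+1}=z_t-\alpha\operatorname{av}(w_t)$.

*Gradient error.* Let $\varepsilon_j=\mu_j(z_t)-\mu_j(x_t)$. Since $\|z_t-x_t\|_\infty\le\alpha(1+R)$, we have $|\varepsilon_j|\le\nu(1+R)s_j\le s_j$. Using $\alpha L_j\le\nu s_j$ twice, together with Lemmas 1 and 3(a), we obtain

$$\sum_j\frac{\varepsilon_j^2}{s_j}\le\frac\nu\alpha\|z_t-x_t\|_L^2\le\nu^2\sum_js_j\operatorname{av}(2+2r_j^2)\le\sum_js_j\operatorname{av}\left(2\nu^2+\frac{\ell_j}{256}\right). \tag{16}$$

*Descent.* The workers are conditionally independent, so $\operatorname{Var}_t(\operatorname{av}(w_j))\le4\kappa/n$. Lemma 1 and Jensen's inequality give

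$$\mathbb E_tf(z_{t+1})-f(z_t)\le\alpha\sum_j\operatorname{av}\left(-(\mu+\varepsilon)\mathbb E_tw+\frac\delta2(\mathbb E_tw)^2+\frac{2\kappa\delta}n\right).$$

Substitute $\mathbb E_tw=\phi+\eta+\eta'$. Young's inequality and $|\mu+\varepsilon|\le2s$ yield

$$\begin{aligned}-(\mu+\varepsilon)\mathbb E_tw&\le-s\phi^2+|\varepsilon\phi|+s|\phi\eta|+|\varepsilon\eta|+2s|\eta'|\\&\le-\frac34s\phi^2+\frac{5\varepsilon^2}{2s}+\frac52s\eta^2+2s|\eta'| .\end{aligned}$$

Since $|\eta'|\le3$ and $\delta\le s/1024$,

$$\frac\delta2(\mathbb E_tw)^2\le s\left(\frac{\phi^2}{64}+\frac{\eta^2}2+\frac{|\eta'|}2\right).$$

Insert Eq. (16) and Lemma 3(a). Using $5\nu^2\le\gamma$ and $13/1024\le1/64$, we find

$$\mathbb E_tf(z_{t+1})-f(z_t)\le\alpha\sum_j\operatorname{av}\left(s\Big(-\frac{47}{64}\phi^2+\frac52a\ell+\frac\ell{64}+21\gamma\Big)+\frac{2\kappa\delta}n\right). \tag{17}$$

*Potential.* Let $\Gamma_t=f(z_t)+7\alpha\sum_j\operatorname{av}(\Psi_{t,j})$. Add $7\alpha$ times Lemma 3(b), summed over coordinates and averaged over workers, to Eq. (17). The terms containing $\ell$ become

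$$s\ell\left(\frac1{64}+\frac7{48}-a\right)\le s\ell\left(|\phi|-\frac34\right)\le\frac{s\phi^2}4 .$$

The last step uses $(1-|\phi|)(3-|\phi|)\ge0$ and $0\le\ell\le1$. Therefore

$$\mathbb E_t\Gamma_{t+1}-\Gamma_t\le\alpha\sum_j\left(-\frac{31}{64}s\phi^2+70\gamma s+\frac{2\kappa\delta}n\right).$$

From $s\le|\mu|+\mathbb E_t|g-\mu|$ and $|\mu|\le(s+s\phi^2)/2$, we get $s\le s\phi^2+2\mathbb E_t|g-\mu|$. Since $70\gamma\le1/8$,

$$\mathbb E_t\Gamma_{t+1}-\Gamma_t\le\alpha\sum_j\left(-\frac13s\phi^2+140\gamma\,\mathbb E_t|g-\mu|+\frac{2\kappa\delta}n\right).$$

Finally, $\Gamma_1=f(x_1)$ and $\Gamma_{T+1}\ge f^*$. Summing over $t$ and using $420\gamma\le2^{19}\kappa^2\nu^2$ proves Eq. (6). ∎

## B Proof of Theorem 3

Let $N$ count the steps $t\le T$ with $x_t\ge1$. Then $\mathbb EN\le TA_T$. Each step has length at most $\alpha$ and $x_1=1$. Considering the last time before $T+1$ at which $x_t<1$, if there is one, gives $x_{T+1}-1\le\alpha(N+1)$.

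On the other hand, $x_{T+1}-1\ge-\alpha\sum_tv_t-\alpha K$. Every averaging protocol on $\mathcal P_M$ thus satisfies

$$A_T\ge-\frac1T\sum_{t=1}^T\mathbb Ev_t-\frac{K+1}T. \tag{18}$$

(a) At any model, an input equals $M$ with probability at most $2/M$. For $t\ge\tau$, a union bound gives $\mathbb Ev_t\le-c+4\tau/M\le-c/2$. For $t<\tau$, use $v_t\le1\le-c/2+2$. Eq. (18) proves the claim.

(b) With inputs in $\{-1,M\}$, the state never exceeds $2M$. An input $-1$ lowers a nonnegative state by $2$ and leaves a negative state unchanged. After $M+1$ such inputs the state is negative, so the next bit is $-1$.

(c) We first verify $K=4$. Suppose that an error-feedback residual of Birder lies in $[-2,2]$. The next quantizer input then lies in $[-3,3]$. Inputs outside $[-1,1]$ are mapped to their sign, so the new residual again lies in $[-2,2]$. The worker and server residuals together give $K=4$.

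Fix a worker, let $I_k=\mathbf 1_{\{g_k=2\}}$, and put

$$W_t=\frac{1-\beta}{1-\beta^t}\sum_{k=1}^t\beta^{t-k}I_k,\qquad Z_t=W_t-\frac13 .$$

Since $0\le W_t\le1$,

$$\frac{m_t}{b_t}=\frac{3W_t-1}{1+W_t}=\frac94Z_t-\frac{9Z_t^2}{4(1+W_t)}\le\frac94Z_t-\frac98Z_t^2 .$$

Let $h_t=f'(x_t)$. Then $\mathbb E_tI_t=(1+h_t)/3$ and $|h_t|\le1$, so

$$\mathbb EZ_t\le\frac13\Big(\beta^t+(1-\beta)\sum_{k\le t}\beta^{t-k}\,\mathbb E|h_k|\Big).$$

The conditional variance of $I_t$ gives

$$\mathbb EZ_t^2\ge(1-\beta)^2\,\mathbb E\frac{(1+h_t)(2-h_t)}9\ge\frac29(1-\beta)^2(1-\mathbb E|h_t|).$$

Averaging over workers and steps, we obtain

$$\frac1T\sum_{t=1}^T\mathbb Ev_t\le A_T-\frac{(1-\beta)^2}4+\frac3{4(1-\beta)T}.$$

Combining this with Eq. (18) and $K=4$ proves (c). ∎

## C Discussion

The common data distribution cannot simply be dropped. A rule that is invariant to each worker's scale behaves identically on local losses $(f_1,f_2)$ and $(f_1,2f_2)$, although their sums generally have different minimizers. This restriction applies to Birder as well.

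Our convergence proofs use the regularity of $s_j$, and do not cover noise whose scale jumps arbitrarily between steps. The rates use a constant learning rate chosen for the horizon. They deteriorate when $\kappa$ is large, as it is for very sparse gradients, and we do not claim that they are minimax optimal. Linear speedup is proved only without rounding, and the rounded variant assumes no exponent overflow or underflow. The numerical constants have not been optimized, and we have not evaluated Dissent on neural networks.
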